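# Perturbed Gradient Descent and Momentum Algorithms are Small-Disturbance Input-to-State Stable with the Optimal Margin and Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Sontag and Braatz showed that gradient descent with step size at most $1/L$ is small-disturbance input-to-state stable (ISS) under a nonlinear Polyak–Łojasiewicz ($\mathcal K$-PL) condition. This article finds the exact disturbance margin and the exact asymptotic gain for every such objective function. The $\mathcal K$-PL condition is shown to be necessary as well as sufficient, for all step sizes $c/L$ with $c<2$. The results are then extended to algorithms that combine past gradients with weights $w_j\ge0$, including the heavy-ball and Nesterov methods. Such an algorithm has the optimal gain on all $L$-smooth $\mathcal K$-PL objectives if and only if it does not overshoot on the quadratic $Lx^2/2$. It has the optimal margin on all of them if and only if $L\sum_j(2j+1)w_j\le1$. For weights of either sign, a frequency-domain test gives the exact value of $L$ at which small-disturbance ISS is lost. No convexity is assumed. The results are applied to policy optimization for the linear quadratic regulator (LQR).

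## 1 Introduction

When gradients are estimated from data, an optimization algorithm is driven by errors that do not vanish. Two quantities describe its robustness. The *margin* is the error level below which the iterates stay under control from every initial point. The *gain* is the worst limiting optimality gap at a given error level.

Input-to-state stability addresses both quantities. It was established for gradient flows in [2,3]. For gradient descent, Cui, Jiang, Sontag and Braatz [1, Theorem 4.1] consider a coercive objective $\mathcal J$ whose gradient is $L(h)$-Lipschitz at level $h$ and satisfies $\|\nabla\mathcal J\|\ge\alpha(\mathcal J-\mathcal J^*)$ with $\alpha\in\mathcal K$. They prove small-disturbance ISS for step sizes between a fixed $\eta_{\min}>0$ and $1/L$ at the current level. Their estimates allow errors of size $s<\frac12\sup\alpha$ and give the limiting gap $\alpha^{-1}(2s)$. The step-size condition can hold at every point only if $L(\cdot)$ is bounded, which fails for the LQR cost.

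ISS has also been used for biased stochastic approximation [4], zeroth-order methods [5] and a heavy-ball iteration [6]. Under the classical PL inequality, the error floor of gradient descent is well known [8]. Bolte, Le, Moulines and Pauwels [7] describe the limiting values of inexact subgradient methods by approximate critical values, as the step size tends to zero. For momentum methods, noise-free convergence without convexity goes back to [20]. Sharp results on robustness [9–11] and on cycling [12,13] concern strongly convex objectives. We know of no earlier result that gives the exact margin or gain of a fixed-step algorithm on each $\mathcal K$-PL objective.

Our starting point is a simple obstruction. An error of size $s$ can cancel the gradient wherever $\|\nabla\mathcal J\|\le s$. Hence the gain is at least
$$\Gamma(s)=\sup\{\mathcal J(z)-\mathcal J^*:\ \|\nabla\mathcal J(z)\|\le s\},\tag{1}$$
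and the margin is at most $d^*=\sup(\{0\}\cup\{s:\Gamma(s)<\infty\})$. We determine when these bounds are attained. The main tool is a comparison principle that reduces a momentum method on a nonconvex objective to the same method on a scalar quadratic.

The paper makes three contributions.

1. Gradient descent with step size at most $1/L$, clipped if the domain has a boundary, has margin exactly $d^*\ge\sup\alpha$ and gain exactly $\Gamma\le\alpha^{-1}$. Small-disturbance ISS is equivalent to the $\mathcal K$-PL condition for steps $c/L$ with $c<2$, and no uniform $\eta_{\min}$ is needed (Theorem 4.1).
2. For all momentum methods with nonnegative weights, we give necessary and sufficient conditions for the optimal gain and for the optimal margin (Theorems 5.1 and 5.2).
3. For weights of either sign, we locate the exact threshold of small-disturbance ISS (Theorem 5.3). This part uses Zames–Falb multipliers [15] and adapts the duality idea of Kharitenko and Scherer [14] to a loop with an integrator and a nonconvex objective.

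Section 2 collects preliminaries, and Section 3 defines the margin and the gain. Sections 4 and 5 treat gradient descent and momentum methods. Section 6 covers the LQR problem, and Section 7 concludes.

## 2 Notations and Facts

The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal K_{[0,d)}$ and $\mathcal{KL}$ are as in [1]. A *size function* on an open set is a continuous nonnegative function with compact sublevel sets that vanishes only at the equilibrium. The unit circle is $\mathbb T$, and $(a*b)_k=\sum_{j=0}^ka_jb_{k-j}$.

Throughout, $\mathcal Z\subset\mathbb R^n$ is open and $\mathcal J:\mathcal Z\to\mathbb R$ is continuously differentiable. We make two standing assumptions.

- $V=\mathcal J-\mathcal J(z^*)$ is a size function.
- $\nabla\mathcal J$ is $L(h)$-Lipschitz on $\mathcal Z(h)=\{V\le h\}$, where $L(\cdot)$ is positive and nondecreasing on $[0,\infty)$.

As in [1], $\mathcal J$ is *proper* if it also satisfies the $\mathcal K$-PL condition $\|\nabla\mathcal J\|\ge\alpha(V)$ for some $\alpha\in\mathcal K$. A function is *$L$-smooth* if it is defined on all of $\mathbb R^n$ and has an $L$-Lipschitz gradient. In that case we take $L(h)\equiv L$. Put
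$$Q_\ell(y;z)=V(z)+\langle\nabla\mathcal J(z),y-z\rangle+\tfrac\ell2\|y-z\|^2 .$$

The first lemma isolates a continuation argument used in [1].

**Lemma 2.1.** *Let $z\in\mathcal Z(h)$, $\ell\ge L(h)$ and $Q_\ell(y;z)\le h$. Then $[z,y]\subset\mathcal Z(h)$ and $V(y)\le Q_\ell(y;z)$. Moreover, $\|\nabla\mathcal J(z)\|^2\le2\ell V(z)$.*

**Proof.** Let $y\ne z$. Either $V(z)<h$ or $\langle\nabla\mathcal J(z),y-z\rangle<0$, so a nontrivial initial piece of the segment lies in $\mathcal Z(h)$. Let $[z,y']$ be the longest such piece. Integration along it gives $V(y')\le Q_\ell(y';z)$. If $y'\ne y$, strict convexity of $Q_\ell(\cdot;z)$ gives $V(y')<h$, contradicting maximality. For the last claim, take $y=z-\nabla\mathcal J(z)/\ell$. ∎

**Lemma 2.2 (Smooth interpolation [16,17]).** *For finitely many triples $(z_i,g_i,f_i)$, there is an $\ell$-smooth $f$ with $f(z_i)=f_i$ and $\nabla f(z_i)=g_i$ if and only if, for all $i,j$,*
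$$f_j-f_i\le I(i,j):=\frac{\|\ell(z_j-z_i)+g_i+g_j\|^2-2\|g_i\|^2-2\|g_j\|^2}{4\ell}.$$

## 3 Small-Disturbance Input-to-State Stability, Margin and Gain

The algorithms below have state $\chi_k=(z_k,\xi_k)$, where the memory $\xi_k$ is absent for gradient descent. A state with $\xi=0$ is *at rest*. We write $V_k=V(z_k)$ and $g_k=\nabla\mathcal J(z_k)$. The algorithm receives $\hat g_k=g_k+e_k$, where $e$ is the disturbance.

**Definition 3.1 ([1]).** An algorithm is *small-disturbance ISS with bound* $d\in(0,\infty]$ if there are a size function $E$, $\zeta\in\mathcal{KL}$ and $\gamma\in\mathcal K_{[0,d)}$ such that every trajectory with $\|e\|_\infty<d$ has $z_k\in\mathcal Z$ and
$$E(\chi_k)\le\zeta(E(\chi_0),k)+\gamma(\|e\|_\infty),\qquad k\ge0 .$$
It is *ISS* if $d=\infty$ is allowed.

**Definition 3.2.** The *margin* is the supremum of the admissible bounds $d$. The *gain* at $s$ is the supremum of $\limsup_kV_k$ over trajectories that start at rest and have $\|e\|_\infty\le s$. It is infinite if one of them leaves $\mathcal Z$.

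If $\mathcal J$ is proper, then $\Gamma(s)\le\alpha^{-1}(s)$ for $s<\sup\alpha$. Thus $d^*\ge\sup\alpha$, and $\Gamma(s)\to0$ as $s\to0$.

**Lemma 3.1.** *Suppose that a state at rest does not move when $\hat g_k=0$. Then the gain is at least $\Gamma$ and the margin is at most $d^*$. Small-disturbance ISS implies the $\mathcal K$-PL condition, and ISS implies it with $\alpha\in\mathcal K_\infty$.*

**Proof.** Each $(z,0)$ is an equilibrium for the constant input $e=-\nabla\mathcal J(z)$. This gives the bound on the gain. Definition 3.1 then gives $E(z,0)\le\gamma(\|\nabla\mathcal J(z)\|)$ whenever $\|\nabla\mathcal J(z)\|<d$. Hence $d\le d^*$, and $z^*$ is the only critical point.

The function $a(r)=\inf\{\|\nabla\mathcal J(z)\|:V(z)\ge r\}$ is nondecreasing and tends to $d^*$. It is positive for $r>0$, since points with small gradient lie in a compact set. Therefore $\alpha(r)=\frac1{1+r}\int_0^ra$ is of class $\mathcal K$, satisfies $\alpha\le a$, and tends to $d^*$. ∎

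The next criterion establishes the ISS estimate without shrinking $d$.

**Lemma 3.2.** *Let $E$ be a size function and $C\ge1$. Let $b:[0,d)\to\mathbb R_+$ be nondecreasing with $b(0+)=0$. Suppose that, for each $s<d$, the trajectories with $\|e\|_\infty\le s$ stay in the domain and satisfy:*

*(i) $E_k\le C\max\{E_j,b(s)\}$ for $j\le k$;*

*(ii) for all $R,\varepsilon>0$ there is $T=T(R,\varepsilon,s)$ such that $E_0\le R$ implies $\min_{j\le T}E_j\le b(s)+\varepsilon$.*

*Then the algorithm is small-disturbance ISS with bound $d$, and $\limsup_kE_k\le Cb(s)$.*

**Proof.** The last claim is immediate. Choose a strictly increasing sequence $(s_i)_{i\in\mathbb Z}$ with limits $0$ and $d$. Let $\gamma\in\mathcal K_{[0,d)}$ interpolate linearly the values $\gamma(s_{i-1})=Cb(s_i)+2^i$. Let $\zeta_0(R,k)$ be the supremum of $(E_l-\gamma(\|e\|_\infty))_+$ over $l\ge k$, $E_0\le R$ and $\|e\|_\infty<d$. By (i), $\zeta_0\le CR$.

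Fix $R,\varepsilon>0$. Inputs with $\gamma(\|e\|_\infty)\ge CR$ contribute nothing to $\zeta_0$. The norms of the others are covered by one interval $[0,s_{i_0}]$ with $b(s_{i_0})\le\varepsilon$ and finitely many intervals $[s_{i-1},s_i]$. Applying (ii) and then (i) at the right endpoints gives $\zeta_0(R,k)\le2C\varepsilon$ for large $k$. So $\zeta(R,t)=\int_1^2\zeta_0(Ru,\lfloor t\rfloor)\,du+Re^{-t}$ is a $\mathcal{KL}$-function above $\zeta_0$. ∎

## 4 Robustness Analysis of Perturbed Gradient Descent

Consider
$$z_{k+1}=z_k-\eta_k\hat g_k .\tag{2}$$
For each $R$, we assume that $\eta_k$ has a positive lower bound whenever $V_k\le R$ and $\|e_k\|\le R$. For $c\in[1,2)$, put $\kappa=c/(2-c)$ and consider two upper bounds:

- **(S1)** $\eta_kL(V_k)\le c$.
- **(S2)** $\eta_kL(h_k)\le c$ for some $h_k$ with $[z_k,z_{k+1}]\subset\mathcal Z(h_k)$.

The upper bound of [1] is (S1) with $c=1$. Condition (S2) implies (S1), and the two coincide for $L$-smooth objectives.

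In general, (S2) can be enforced without knowing the error level. Take any $v_k\ge V_k$ that is bounded on sublevel sets, and set
$$h_k=(1+\sqrt{v_k})^2,\qquad\eta_k=\min\Big\{\frac c{L(h_k)},\ \frac{\sqrt{2/L(h_k)}}{\|\hat g_k\|}\Big\}.\tag{3}$$
The gradient bound of Lemma 2.1 gives $Q_{L(h_k)}(z_{k+1};z_k)\le(\sqrt{V_k}+1)^2\le h_k$, so (S2) follows from that lemma.

Some precaution of this kind is needed to reach $d^*$. For $\mathcal J=-\log(1-z^2)$ on $(-1,1)$ we have $d^*=\infty$, but one large error ejects the iterate if the step size ignores $\hat g_k$.

**Theorem 4.1.**

*(a) Under (S1), system (2) is small-disturbance ISS if and only if $\mathcal J$ is proper.*

*(b) If $\mathcal J$ is proper and (S2) holds, then (2) is small-disturbance ISS with bound $d^*/\kappa$. For $\|e\|_\infty\le s<d^*/\kappa$,*
$$V_k\le\max\{V_0,\Gamma(\kappa s)\},\qquad\limsup_kV_k\le\Gamma(\kappa s).$$

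*(c) If $c=1$ in (b), the margin equals $d^*$ and the gain equals $\Gamma$ on $[0,d^*)$. The system is then ISS if and only if $\alpha$ can be chosen in $\mathcal K_\infty$.*

The difficulty is that a step from a point with small gradient may increase $V$. The next lemma shows that such a point lies far enough below the level $\Gamma$ to absorb the increase.

**Lemma 4.1.** *Let $\mathcal J$ be proper, $z\in\mathcal Z(h)$, $\ell\ge L(h)$ and $\|\nabla\mathcal J(z)\|\le s$. Then*
$$\min\Big\{h,\ V(z)+\frac{s^2-\|\nabla\mathcal J(z)\|^2}{2\ell}\Big\}\le\Gamma(s).$$

**Proof.** Let $z\ne z^*$, and solve $\dot y=\nabla\mathcal J(y)/\|\nabla\mathcal J(y)\|^2$ with $y(0)=z$. Then $V(y(t))=V(z)+t$. On bounded time intervals the solution stays in a compact subset of $\mathcal Z\setminus\{z^*\}$, so it exists for all $t\ge0$. While $V(y)\le h$, we have almost everywhere
$$\tfrac d{dt}\|\nabla\mathcal J(y)\|^2\le2\|\nabla\mathcal J(y)\|\,\ell\,\|\dot y\|=2\ell .$$
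Thus $\|\nabla\mathcal J(y(t))\|\le s$ at $t=\min\{h-V(z),(s^2-\|\nabla\mathcal J(z)\|^2)/(2\ell)\}$, which is the claim. For $z=z^*$, the claim is trivial if $sh=0$ and follows by continuity otherwise. ∎

**Proof of Theorem 4.1.** Necessity in (a) is Lemma 3.1. Let $\mathcal J$ be proper and $\|e\|_\infty\le s$. Put $\sigma=\kappa s$ and $\ell=c/\eta_k$. Then
$$\|g_k-c\hat g_k\|\le(c-1)\|g_k\|+(2-c)\sigma .$$
By convexity of the square,
$$Q_\ell(z_{k+1};z_k)=V_k+\frac{\|g_k-c\hat g_k\|^2-\|g_k\|^2}{2\ell}\le V_k+\frac{2-c}{2\ell}\big(\sigma^2-\|g_k\|^2\big).\tag{4}$$

Suppose $\|g_k\|>\sigma$. Lemma 2.1 with $h=V_k$ shows that $z_{k+1}\in\mathcal Z$ and that $V_{k+1}$ is at most the right side of (4). On each compact set $\{\Gamma(\sigma)+\varepsilon\le V\le R\}$, the resulting decrease has a positive lower bound.

Suppose $\|g_k\|\le\sigma$. Under (S2), integration along the step gives $V_{k+1}\le\min\{h_k,Q_\ell(z_{k+1};z_k)\}$. By (4) and Lemma 4.1, $V_{k+1}\le\Gamma(\sigma)$. So Lemma 3.2 applies with $E=V$, $C=1$ and $b(s)=\Gamma(\kappa s)$. This proves (b), and (c) follows from Lemma 3.1.

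Under (S1) alone, $\|g_k\|\le\sigma$ puts $z_{k+1}$ within distance $c(\sigma+s)/L(0)$ of $\mathcal Z(\Gamma(\sigma))$. This compact neighborhood shrinks to $z^*$ as $s\to0$. For small $s$, let $b(s)$ be the maximum of $V$ on it. Lemma 3.2 gives (a). ∎

**Remark 4.1.** The constants cannot be improved. For $\mathcal J=Lz^2/2$, $\eta_k=c/L$ and $e_k=(-1)^ks$, the sequence $z_k=(-1)^k\kappa s/L$ is a trajectory with $V_k=\Gamma(\kappa s)$. For $c=2$, the noise-free iteration does not converge.

## 5 Robustness Analysis of Perturbed Momentum Methods

### 5.1 Preliminaries of Momentum Methods

We study algorithms of the form
$$\xi_{k+1}=A_f\xi_k+B_f\hat g_k,\qquad z_{k+1}=z_k-u_k,\qquad u_k=C_f\xi_k+D_f\hat g_k .\tag{5}$$
The same real single-input, single-output filter acts on each coordinate. The matrix $A_f$ is Schur stable and $(A_f,B_f)$ is controllable. Let $(w_j)_{j\ge0}$ be the impulse response and $F(\omega)=\sum_jw_j\omega^{-j}$, and assume $F(1)>0$. From rest, (5) reads
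$$z_{k+1}=z_k-(w*\hat g)_k .$$
We use the size function $E=V(z)+\|\xi\|^2$. Lemma 3.1 applies to (5), so the $\mathcal K$-PL condition is again necessary for small-disturbance ISS.

Suppose $w_j\ge0$. To a trajectory from rest we attach the scalar sequences
$$a_k=\|\hat g_k\|,\qquad x_0=0,\qquad x_{k+1}=x_k-(w*a)_k .$$
Then $x$ is a trajectory of the same algorithm on $Lx^2/2$, with disturbance $\bar e_k=a_k-Lx_k$. Put
$$\bar V_k=\tfrac L2x_k^2,\qquad p_k=\tfrac12(\|e_k\|^2-\|g_k\|^2),\qquad\bar p_k=\tfrac12(\bar e_k^2-L^2x_k^2).$$

**Lemma 5.1 (Comparison with the quadratic).** *Let $w_j\ge0$, $z_0,\dots,z_k\in\mathcal Z(h)$ and $L\ge L(h)$. Then*
$$Q_L(z_{k+1};z_k)-V_k-(w*p)_k\ \le\ R_k\ =\ \bar V_{k+1}-\bar V_k-(w*\bar p)_k,$$
*where*
$$R_k:=\sum_{j=0}^kw_j\Big[L(x_{k-j}-x_k)a_{k-j}-\tfrac12a_{k-j}^2\Big]+\tfrac L2(w*a)_k^2 .$$

**Proof.** Since $p_i=\frac12a_i^2-\langle g_i,\hat g_i\rangle$, the left side equals
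$$\sum_{j=0}^kw_j\Big[\langle g_{k-j}-g_k,\hat g_{k-j}\rangle-\tfrac12a_{k-j}^2\Big]+\tfrac L2\|u_k\|^2 .$$
Nonnegativity of $w$ gives $\|u_i\|\le(w*a)_i$, and hence $\|g_{k-j}-g_k\|\le L(x_{k-j}-x_k)$. This proves the inequality. The displayed identity, applied to the scalar trajectory, gives the equality. ∎

The following lemma converts an $\ell_2$ estimate into a margin.

**Lemma 5.2.** *Let $\mathcal J$ be proper and $L$-smooth. Suppose that, for some constants $C$ and $\kappa>0$, all trajectories of (5) satisfy*
$$\sum_{i<k}\|g_i\|^2\le CE_0+\kappa^2\sum_{i<k}\|e_i\|^2,\qquad k\ge0 .\tag{6}$$
*Then (5) is small-disturbance ISS with margin at least $d^*/\kappa$.*

**Proof.** We have $V_{i+1}\le V_i+\|g_i\|\|u_i\|+\frac L2\|u_i\|^2$. Together with stability of $A_f$ and (6), this gives
$$E_k+\sum_{i<k}\|\xi_i\|^2\le C'\Big(E_0+\sum_{i<k}\|e_i\|^2\Big).$$
Fix $\kappa'>\kappa$, and add a small multiple $\delta>0$ of this inequality to (6). For $\|e\|_\infty\le s$ and $\sigma=\kappa's<d^*$, time invariance gives
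$$\delta E_k+\sum_{i=j}^{k-1}\big(\|g_i\|^2+\delta\|\xi_i\|^2-\sigma^2\big)\le C''E_j,\qquad j\le k .\tag{7}$$
The summand is positive when $E_i>b(s):=\Gamma(\sigma)+\sigma^2/\delta$.

Apply (7) from the last index in $[j,k)$ at which $E\le b(s)$, or from $j$ if there is none. This yields $E_k\le(1+C''/\delta)\max\{E_j,b(s)\}$, which is (i) of Lemma 3.2. The summand has a positive lower bound on each compact set $\{b(s)+\varepsilon\le E\le R'\}$, so (7) also gives (ii). Finally, let $\kappa'\downarrow\kappa$. ∎

### 5.2 The Optimal Gain

Let $X$ be the noise-free trajectory on $Lx^2/2$ that starts at rest from $1$:
$$X_0=1,\qquad X_{k+1}=X_k-L(w*X)_k .$$
We say that the algorithm *does not overshoot at $L$* if $X_k\ge0$ for all $k$.

**Theorem 5.1.** *Let $w_j\ge0$.*

*(a) Suppose the algorithm does not overshoot at $L$. Let $\mathcal J$ be proper, $L(h)\le L$ and $\Gamma(s)<h$. Every trajectory from rest with $V_0\le h$ and $\|e\|_\infty\le s$ stays in $\mathcal Z$ and satisfies*
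$$V_k\le\max\{V_0,\Gamma(s)\},\qquad\limsup_kV_k\le\Gamma(s).$$

*(b) The gain equals $\Gamma$ on $[0,d^*)$ for every proper $L$-smooth objective if and only if the algorithm does not overshoot at $L$.*

**Proof.** Put $t_k=X_k-X_{k+1}=L(w*X)_k$. By linearity,
$$y_{i+1}=y_i-L(w*y)_i+r_i\quad(i\le k)\quad\Longrightarrow\quad y_{k+1}=X_{k+1}y_0+(X*r)_k .\tag{8}$$

(a) Here $t_k\ge0$, so $X$ is nonincreasing. Its limit is $0$ because $F(1)>0$. Define
$$\Phi(z)=V(z)+\frac{s^2-\|\nabla\mathcal J(z)\|^2}{2L},\qquad\Phi_i=\Phi(z_i),\qquad\bar\Phi_i=\frac{\bar e_i^2}{2L}.$$
Since $\Gamma(s)<h$, Lemma 4.1 gives $\Phi\le\Gamma(s)$ at points of $\mathcal Z(h)$ where $\|\nabla\mathcal J\|\le s$. At the other points, $\Phi<V$.

Let $h_0=\max\{V_0,\Gamma(s)\}$. Assume inductively that $z_0,\dots,z_k\in\mathcal Z(h_0)$ and that $V_{i+1}\le Q_L(z_{i+1};z_i)$ for $i<k$. Set
$$D_i=V_i-\bar V_i\quad(i\le k),\qquad D_{k+1}=Q_L(z_{k+1};z_k)-\bar V_{k+1}.$$
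We have $p_i\le L(\Phi_i-V_i)$ and $\bar p_i=L(\bar\Phi_i-\bar V_i)$. Lemma 5.1 therefore gives
$$D_{i+1}\le D_i-L(w*D)_i+L\big(w*(\Phi-\bar\Phi)\big)_i,\qquad i\le k .$$
By (8) and $X\ge0$,
$$D_{k+1}\le X_{k+1}V_0+\big(t*(\Phi-\bar\Phi)\big)_k .$$
Also by (8), $x_{k+1}=-(t*\bar e)_k/L$. Since $t\ge0$ and $\sum_jt_j=1$, the Cauchy–Schwarz inequality gives $\bar V_{k+1}\le(t*\bar\Phi)_k$. Adding the two bounds, we obtain
$$Q_L(z_{k+1};z_k)\le X_{k+1}V_0+\sum_{j=0}^kt_j\,\Phi(z_{k-j}).\tag{9}$$
The right side is a convex combination of numbers that are at most $h_0$. Lemma 2.1 closes the induction and shows that it bounds $V_{k+1}$.

By (9) and compactness, $\limsup V_k\le\limsup\Phi(z_k)=\Phi(\bar z)$ for some accumulation point $\bar z$. Then $V(\bar z)\le\Phi(\bar z)$, which means $\|\nabla\mathcal J(\bar z)\|\le s$. Hence $\Phi(\bar z)\le\Gamma(s)$.

(b) Sufficiency follows from (a) and Lemma 3.1. Conversely, let $X_m<0$ and take $\mathcal J=Lz^2/2$, so that $\Gamma(s)=s^2/(2L)$. If $X_k\not\to0$, scaling the noise-free trajectory shows that the gain is infinite.

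Otherwise, start at $0$ and apply $e=-s$ for $m$ steps. By (8), the response reaches $(1-X_m)s/L$ and then tends to zero. Repeating this pulse after sufficiently long pauses gives $\limsup V_k\ge(1-X_m)^2\Gamma(s)>\Gamma(s)$. ∎

### 5.3 The Optimal Margin

**Theorem 5.2.** *Let $w_j\ge0$ and $\Lambda=\sum_j(2j+1)w_j$.*

*(a) If $L\Lambda\le c$ with $c\in[1,2)$, then (5) is small-disturbance ISS on every proper $L$-smooth objective, with margin at least $d^*(2-c)/c$.*

*(b) The margin equals $d^*$ for every proper $L$-smooth objective if and only if $L\Lambda\le1$. If $L\Lambda>1$, there is a counterexample on $\mathbb R^3$.*

**Proof.** (a) Consider first a trajectory from rest, and fix $K$. Change the disturbance from time $K$ on so that $\hat g_k=0$, and hence $p_k=0$, for $k\ge K$.

We have $\|w*a\|_2\le F(1)\|a\|_2$. Since $x_{k-j}-x_k$ is a sum of $j$ terms of $w*a$,
$$\sum_{k\ge j}(x_{k-j}-x_k)a_{k-j}\le jF(1)\|a\|_2^2 .$$
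It follows that $\sum_kR_k\le\frac12F(1)(L\Lambda-1)\|a\|_2^2$. Summing Lemma 5.1 over all $k$ and using $V\ge0$ gives
$$\sum_{k<K}\big(\|g_k\|^2-\|e_k\|^2\big)\le\frac{2V_0}{F(1)}+(c-1)\sum_{k<K}\|g_k+e_k\|^2 .$$
A similar summation is standard for delayed gradients [19]. Inserting $\|g+e\|^2\le\frac2c\|g\|^2+\frac2{2-c}\|e\|^2$ yields (6) with $\kappa=c/(2-c)$.

By controllability, a general state $(z_0,\xi_0)$ is reached from rest in a fixed number of steps, with values of $\hat g$ of size $O(\|\xi_0\|)$. During these steps $V$, $\|g\|^2$ and $\|e\|^2$ are $O(E_0)$. So (6) holds for all trajectories, and Lemma 5.2 applies.

(b) Sufficiency follows from (a) and Lemma 3.1. Let $L\Lambda>1$, and choose $\mu<L$ with $\mu\Lambda>1$. For $\omega=e^{\mathrm i\theta}$ near $1$, put $\lambda=(1-\omega)/F(\omega)$. Then
$$2\operatorname{Re}\frac1\lambda=\sum_jw_j\frac{\sin((j+\frac12)\theta)}{\sin(\theta/2)}\longrightarrow\Lambda\qquad(\theta\to0).\tag{10}$$
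Fix $\theta\ne0$ with $2\mu\operatorname{Re}(1/\lambda)>1$, that is, $|\lambda-\mu|<\mu$.

For $(x,y)\in\mathbb C\times\mathbb R$ and small $\delta>0$, define
$$\mathcal J(x,y)=\tfrac\mu2|x|^2+\varphi_1(y)+\varphi_2(y)\varphi_3(|x|),$$
where $\varphi_1(0)=\varphi_3(0)=0$ and
$$\varphi_1'(y)=\max\{-1,\min\{1,\mu y\}\},\qquad\varphi_3'(r)=\big(\min\{r,2\delta-r\}\big)_+,$$
$$\varphi_2(y)=\delta\big[1-\cos\big(\mu^2(y-1/\mu)_+/\delta\big)\big].$$
These functions satisfy
$$0\le\varphi_2\le2\delta,\quad|\varphi_2'|\le\mu^2,\quad|\varphi_2''|\le\mu^4/\delta,\quad0\le\varphi_3'\le\delta,\quad\varphi_3(r)\le\min\{r^2/2,\delta^2\}.$$
Also, $\varphi_3(|x|)$ is $1$-smooth. So $\mathcal J$ is $(\mu+O(\delta))$-smooth, and hence $L$-smooth for small $\delta$. It is coercive and vanishes only at the origin.

For $y\le1/\mu$, we have $\|\nabla\mathcal J\|^2=\mu^2|x|^2+\min\{1,\mu^2y^2\}$. For $y\ge1/\mu$,
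$$\|\nabla\mathcal J\|^2\ge\mu^2|x|^2+(1+\varphi_2'\varphi_3)^2\ge\mu^2|x|^2+1-2\mu^2\varphi_3\ge1 .$$
Thus $d^*=1$ and the origin is the only critical point. As in the proof of Lemma 3.1, $\mathcal J$ is proper.

There are arbitrarily large $y$ with $\varphi_2(y)=\delta$ and $\varphi_2'(y)=-\mu^2$. For each of them, $z_k=(\delta\omega^k,y)$ solves (5) with $\hat g_k=(\lambda\delta\omega^k,0)$ and the steady-state memory. Along it,
$$g_k=\big((\mu+\delta)\delta\omega^k,\ 1-\mu^2\delta^2/2\big),$$
so that, for small $\delta$,
$$\|e_k\|^2=1-\delta^2\big(\mu^2-|\lambda-\mu|^2+O(\delta)\big)<1 .$$
This norm depends on neither $k$ nor $y$. If the margin exceeded it, all these trajectories would approach one compact set. That is impossible, so the margin is less than $d^*$. ∎

**Remark 5.1.** Absence of overshoot implies $L\Lambda\le1$, so the optimal gain comes with the optimal margin. Indeed, $\sum_jt_j\omega^{-j-1}=L/(L-\lambda)$ then has modulus at most one, and (10) applies.

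**Corollary 5.1.** *Let $0<\beta<1$ and let $\tau\ge1$ be an integer. On proper $L$-smooth objectives, the optimal gain and the optimal margin are guaranteed exactly when $\eta L$ is at most the following values.*

| Method | Nonzero weights | Optimal gain | Optimal margin |
|---|---|---|---|
| Gradient descent | $w_0=\eta$ | $1$ | $1$ |
| Heavy ball | $w_j=\eta\beta^j$ | $(1-\sqrt\beta)^2$ | $\frac{(1-\beta)^2}{1+\beta}$ |
| Nesterov | $w_0=\eta(1+\beta)$, $w_j=\eta\beta^{j+1}$ for $j\ge1$ | $\frac{(1-\beta)^2}{(1+\beta)^2}$ | $\frac{(1-\beta)^2}{1-\beta+2\beta^2}$ |
| Delayed gradient | $w_\tau=\eta$ | $\frac{\tau^\tau}{(\tau+1)^{\tau+1}}$ | $\frac1{2\tau+1}$ |

**Proof.** The last column is $\eta/\Lambda$. For gradient descent, $X_k=(1-\eta L)^k$. The other entries follow from classical oscillation theory [18].

If $L\sum_jw_j\rho^{-j}\le1-\rho$ for some $\rho\in(0,1)$, induction gives $X_{k+1}\ge\rho X_k>0$. Take $\rho=\sqrt\beta$, $2\beta/(1+\beta)$ and $\tau/(\tau+1)$, respectively.

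Conversely, $X$ satisfies a linear recurrence whose characteristic polynomial is, respectively,
$$\rho^2-(1+\beta-\eta L)\rho+\beta,\qquad\rho^2-(1-\eta L)\big((1+\beta)\rho-\beta\big),\qquad\rho^{\tau+1}-\rho^\tau+\eta L .$$
Above the stated values there is no nonnegative root, so $X$ changes sign. The only exception is Nesterov's method with $\eta L\ge1$, where already $X_1<0$. ∎

### 5.4 The Threshold of Small-Disturbance ISS

The weights may now have either sign. For $m\in\mathbb Z$, let $S_m(\omega)=(\omega^m-1)/(\omega-1)$, with $S_m(1)=m$. Consider the following test on $L>0$: there is a finitely supported probability vector $(\pi_m)_{m\ne0}$ with
$$\sum_m\pi_m\,\big|LF(\omega)S_m(\omega)-1-\omega^m\big|^2<4\qquad\text{for all }\omega\in\mathbb T .\tag{11}$$

The choice $\pi_1=1$ works for small $L$. Indeed, $|1+\omega|<2$ for $\omega\ne1$, and $\operatorname{Re}[\overline{F(\omega)}(1+\omega)]>0$ near $\omega=1$. The left side of (11) is convex in $L$ and at most $4$ at $L=0$. At $\omega=1$, the test reads
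$$LF(1)\sum_m\pi_mm^2<4\sum_m\pi_mm .\tag{12}$$
Hence the values that pass form an open interval $(0,L_c)$, with $L_c\le4/F(1)$.

**Theorem 5.3.**

*(a) If $L<L_c$ and $\mathcal J$ is $L$-smooth, then (5) is small-disturbance ISS if and only if $\mathcal J$ is proper.*

*(b) If $L>L_c$, there is a proper $L$-smooth objective, in some finite dimension, on which (5) has a noise-free periodic orbit avoiding $z^*$. This objective even satisfies the classical PL inequality.*

Part (b) needs a way to remove unwanted critical points.

**Lemma 5.3.** *Let $f$ be $\ell$-smooth on $\mathbb R^n$, with $\nabla f(z_i)\ne0$ at finitely many points $z_i$, and let $L>\ell$. There are $y_0\in\mathbb R$ and a proper $L$-smooth $\mathcal J$ on $\mathbb R^{n+1}$ with $\nabla\mathcal J(z_i,y_0)=(\nabla f(z_i),0)$ and $\inf_{z\ne z^*}\|\nabla\mathcal J\|^2/V>0$.*

**Proof.** Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $q(x)=\frac\ell2\|x\|^2$, take $R>\max_i\|z_i\|$, and define
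$$\phi(x)=\big[1-\varsigma\big(\delta\log(\|x\|/R)\big)\big]\big(f(x)-q(x)\big)+\text{const},$$
with the constant chosen so that $\phi\ge0$. The cutoff equals $1$ for $\|x\|\le R$. Its first two derivatives are $O(\delta/\|x\|)$ and $O(\delta/\|x\|^2)$. So $q+t\phi$ is $(\ell+O(\delta))$-smooth, uniformly in $t\in[0,1]$. Fix $\delta$ so that this constant is some $\ell'<L$.

For small $\varepsilon>0$, the function
$$\mathcal J_0(x,y)=q(x)+\varsigma(\varepsilon y)\phi(x)+\tfrac12\varepsilon^2y^2$$
is $(\ell'+O(\varepsilon))$-smooth. Its $y$-derivative vanishes only at $y=0$, so the origin is its only critical point. At $(z_i,3/\varepsilon)$ its gradient is $(\nabla f(z_i),3\varepsilon)$.

Choose a smooth $\psi$, independent of $\varepsilon$, with $\nabla\psi(z_i,0)=(0,1)$ and with compact support in $\{\nabla(q+\phi)(x)\ne0,\ |y|<1\}$. Set $y_0=3/\varepsilon$ and
$$\mathcal J(x,y)=\mathcal J_0(x,y)-3\varepsilon\,\psi(x,y-y_0).$$
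For small $\varepsilon$, this function is $L$-smooth, has the required gradients, and has no new critical point.

Near the origin, $\mathcal J$ equals a positive definite quadratic. Globally it differs from that quadratic by a bounded function with bounded gradient. So $\mathcal J$ is coercive, and $\|\nabla\mathcal J\|^2/V$ is bounded away from zero near the origin and at infinity. Compactness covers the remaining region. ∎

**Proof of Theorem 5.3.** (a) By Lemmas 3.1 and 5.2, it suffices to prove (6) for some $\kappa$.

*Step 1: reduction to bounded gradients.* Fix $\delta>0$ with $\ell=(1+2\delta)L<L_c$. Given a trajectory and a time $k$, choose $h>\max_{i\le k}V_i$. Let $f=\varphi(V)$, where
$$\varphi(0)=0,\qquad\varphi'(r)=\min\{1,(1-\delta\log(r/h))_+\}.$$
Then $f$ is nonnegative and bounded, with bounded gradient. Its Hessian has norm at most $L+(\delta/V)\|\nabla V\|^2\le\ell$ almost everywhere.

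Run the algorithm on $f$, with $e_i=0$ for $i\ge k$. This changes nothing up to time $k$, and now $g,\xi,u$ are bounded. Put $N_0=E_0+\|e\|_2^2$. We show that $\|g\|_2^2\le CN_0$. Here and below, constants depend only on the algorithm and $\ell$.

*Step 2: a negative quadratic form.* Let $\pi$ satisfy (11) for $\ell$, with support in $[-M,M]$. With $I$ from Lemma 2.2 and $f_i=f(z_i)$, put
$$q_i=\sum_{m=1}^M\big[\pi_mI(i,i+m)+\pi_{-m}I(i+m,i)\big],\qquad H_i=\sum_{m=1}^M(\pi_m-\pi_{-m})\sum_{l=0}^{m-1}f_{i+l}.$$
Lemma 2.2 gives $H_{i+1}-H_i\le q_i$. Each $q_i$ is the same quadratic form in $g_i,\dots,g_{i+M}$ and $u_i,\dots,u_{i+M-1}$. So $\mathcal Q=\sum_{i\in\mathbb Z}q_i$ defines a bounded quadratic form on pairs $(g',u')$ of square-summable sequences.

When $u'=w*g'$, the Fourier symbol of $\mathcal Q$ is the left side of (11) minus $4$, divided by $4\ell$. By Parseval's identity and Young's inequality, there is $c_0>0$ with
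$$\mathcal Q(g',u')\le-c_0\|g'\|_2^2+C\|u'-w*g'\|_2^2 .\tag{13}$$

*Step 3: summation.* Let $g',u'$ be the restrictions of $g,u$ to $[0,T+M]$, extended by zero. Put
$$B_i=\sum_{l=i}^{i+M+1}\big(\|g_l\|^2+\|u_l\|^2+\|\xi_l\|^2\big).$$
We use four bounds.

- $B_0\le CN_0$, because $\|g_0\|^2\le2\ell f_0$ and $\|g_{l+1}-g_l\|\le\ell\|u_l\|$.
- $\|u'-w*g'\|_2^2\le C(N_0+B_T)$, because this difference consists of the filter responses to $e$, $\xi_0$ and $\xi_{T+M+1}$.
- $\sum_{i=0}^{T-1}q_i\le\mathcal Q(g',u')+C(B_0+B_T)$, because only boundary terms differ.
- $|H_i-\bar mf_i|\le CB_i$, where $\bar m=\sum_m\pi_mm$, because $|f_{l+1}-f_l|\le\|g_l\|\|u_l\|+\frac\ell2\|u_l\|^2$.

By (12), $\bar m>0$. Since $f_T\ge0$, we get $H_T-H_0\ge-C(N_0+B_T)$. With (13), this gives
$$\sum_{i\le T}\|g_i\|^2\le C(N_0+B_T).$$
As $B_T$ is bounded, $g\in\ell_2$. Then $\xi,u\in\ell_2$, so $B_T\to0$ and $\|g\|_2^2\le CN_0$.

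(b) Fix $\ell\in(L_c,L)$, and define
$$\Theta_m^\ell=\frac{|\ell FS_m-1-\omega^m|^2-4}{4\ell}=\frac\ell4|FS_m|^2-\frac12\operatorname{Re}\big[\overline{FS_m}(1+\omega^m)\big]-\frac{|1-\omega^m|^2}{4\ell}.$$

*Step 1: a dual measure.* The test fails at $L_c$. So the convex hull of $\{\Theta_m^{L_c}\}_{m\ne0}$ misses the open cone of negative functions in $C(\mathbb T)$. By the Hahn–Banach and Riesz theorems, some probability measure $\nu_0$ satisfies $\int\Theta_m^{L_c}d\nu_0\ge0$ for all $m\ne0$.

The value $\Theta_m^\ell(\omega)$ is nondecreasing in $\ell$, and strictly increasing unless $\omega^m=1\ne\omega$. There are therefore two cases. Either $\nu_0$ is carried by finitely many roots of unity other than $1$, or $\int\Theta_m^\ell d\nu_0>0$ for all $m\ne0$.

*Step 2: a finitely supported measure.* We find a nonzero measure $\nu\ge0$, carried by finitely many roots of unity other than $1$, such that
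$$\int\Theta_m^\ell\,d\nu\ge0\qquad\text{for all }m\in\mathbb Z .\tag{14}$$
In the first case, take $\nu=\nu_0$.

In the second case, note that $\Theta_m^\ell(1)>0$ for all but finitely many $m$. So some $\sigma>0$ satisfies $\int\Theta_m^\ell d\nu_0+\sigma\Theta_m^\ell(1)>0$ for all $m\ne0$.

Let $\omega_N=e^{2\pi\mathrm i/N}$. For $|m|\le N/2$ we have $|S_m(\omega_N)|\ge2|m|/\pi$, and $F(\omega_N)\to F(1)>0$. Hence there is $m_0$ such that, for all large $N$,
$$\sigma\Theta_m^\ell(\omega_N)\ge1/\ell\qquad(m_0<|m|\le N/2).$$

Approximate $\nu_0$ weakly by a probability measure $\nu_1$ on finitely many roots of unity other than $1$. Let $N$ be a large multiple of their orders, and put $\nu=\nu_1+\sigma\delta_{\omega_N}$. For $0<|m|\le m_0$, (14) holds by continuity. For $m_0<|m|\le N/2$, it holds because $\Theta_m^\ell\ge-1/\ell$ everywhere. The integral is $N$-periodic in $m$ and vanishes at $m=0$, so (14) holds for all $m$.

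*Step 3: the orbit.* Use one complex coordinate for each atom $\omega$ of $\nu$. In that coordinate, set
$$g_k=\sqrt{\nu(\{\omega\})}\,\omega^k,\qquad z_k=\frac{F(\omega)}{1-\omega}\,g_k,\qquad\xi_k=(\omega I-A_f)^{-1}B_f\,g_k .$$
These periodic sequences solve (5) with $\hat g=g$. Moreover, $I(k,k+m)=\int\Theta_m^\ell d\nu\ge0$. Lemma 2.2 with all $f_k=0$ gives an $\ell$-smooth $f$ with $\nabla f(z_k)=g_k\ne0$. Lemma 5.3 gives the required objective, with periodic orbit $(z_k,y_0)$. ∎

## 6 Application to LQR Problem

Let $(A,B)$ be stabilizable and $Q,R\succ0$. On $\mathcal G=\{K:A-BK\text{ is Hurwitz}\}$, consider $\mathcal J(K)=\operatorname{Tr}P_K$, where
$$(A-BK)^\top P_K+P_K(A-BK)+Q+K^\top RK=0 .$$
With the Frobenius norm, this objective is proper, with $\alpha(r)=r/(b_1r+b_2)$ for explicit constants $b_1,b_2>0$. See [1, Section 5] and [2, Lemma 5.7]. Consequently,
$$d^*\ge\frac1{b_1},\qquad\Gamma(s)\le\frac{b_2s}{1-b_1s}\quad(s<1/b_1).$$

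**Corollary 6.1.**

*(a) Policy gradient with the rule (3), $c=1$ and $v_k=\mathcal J(K_k)$ is small-disturbance ISS on all of $\mathcal G$. Its margin is $d^*$, and its gain is $\Gamma$ on $[0,d^*)$.*

*(b) Let $s<d^*$ and $h>\max\{V(K_0),\Gamma(s)\}$. Run any method of Corollary 5.1 from rest, with $\eta L(h)$ at most its entry in the gain column. Under errors of norm at most $s$, every iterate is stabilizing, $V(K_k)\le\max\{V(K_0),\Gamma(s)\}$, and $\limsup_kV(K_k)\le\Gamma(s)$.*

**Proof.** Apply Theorems 4.1(c) and 5.1(a). ∎

**Example 6.1.** For $A=0$ and $B=Q=R=1$, the cost is $\mathcal J(K)=(K+1/K)/2$ on $(0,\infty)$. Hence
$$d^*=\frac12,\qquad\Gamma(s)=\frac{1-s}{\sqrt{1-2s}}-1 .$$
For any choice of $\alpha$, the estimate in [1] covers at most $s<1/4$. Corollary 6.1 covers every $s<1/2$. At $s=0.32$, for instance, the worst limiting gap is exactly $2/15$.

## 7 Conclusions

The $\mathcal K$-PL condition characterizes small-disturbance ISS of gradient descent. For steps up to $1/L$, the margin and the gain are determined by the static quantity (1), with no loss from discretization. Momentum methods with nonnegative weights keep the optimal gain exactly as long as they do not overshoot on a quadratic. They keep the optimal margin exactly as long as $L\sum_j(2j+1)w_j\le1$. For arbitrary weights, stability itself is lost at the threshold $L_c$ of the test (11).

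Three points remain open. Theorems 5.2 and 5.3 assume a globally Lipschitz gradient, whereas Theorems 4.1 and 5.1 hold on open domains. The boundary case $L=L_c$ is not decided in general. For $1/\Lambda<L<L_c$, the worst ratio of the margin to $d^*$ is not computed exactly.
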